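# ROBUST SEMIDEFINITE PROGRAMMING WITH FOURTH-ROOT CONSERVATISM

Claude

*Autonomous unpublished manuscript*

We consider semidefinite programs whose $l\times l$ constraints depend affinely on $k$ uncertain parameters ranging over an intersection of $N$ ellipsoids centered at the origin. For every fixed $\epsilon>0$ we show that the robust counterpart has a safe approximation by a semidefinite program of polynomial size, with level of conservativeness $O_\epsilon\big(l^\epsilon\min\{l^{1/4}\ln(eN),\,k^{1/4}\sqrt N\}\big)$. The bound of Ben-Tal and Nemirovski (1998) is $\sqrt{N\min(k,l)}$. For a box the level is $O_\epsilon(l^{1/4+\epsilon})$, regardless of the number and the ranks of the perturbation matrices. This improves the matrix cube theorem for matrices of large rank. The approximation is a matrix sum-of-squares relaxation of fixed degree. We prove that a suitable degree exists, but do not estimate it.

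*Key words.* Robust optimization, semidefinite programming, matrix cube problem, sums of squares.

## 1 Introduction

**Uncertain linear matrix inequalities.** The subject of this paper is the constraint

$$A^0(x)+\sum_{j=1}^k u_jA^j(x)\succeq0\qquad\forall u\in\mathcal Z,\tag{1}$$

in which

- $x$ is the design vector, and the $A^j(x)$ are symmetric $l\times l$ matrices affine in $x$;
- the perturbation $u$ runs through an intersection of centered ellipsoids,

$$\mathcal Z=\{u\in\mathbf R^k:u^TQ_\nu u\le1,\ \nu=1,\dots,N\},\qquad Q_\nu\succeq0,\quad \textstyle\sum_\nu Q_\nu\succ0.\tag{2}$$

Balls, boxes and origin-symmetric polytopes all have the form (2). Checking (1) is NP-hard even for a ball, so one replaces it by a tractable system that implies it. The *level of conservativeness* of the system is the factor by which $\mathcal Z$ must be enlarged for the converse implication to hold.

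**Safe approximations: previous work.** Theorem 3.4 and Remark 3.1 of Ben-Tal and Nemirovski (1998) give the level $\sqrt{N\min(k,l)}$. For a box, the matrix cube theorem of Ben-Tal and Nemirovski (2002) gives $O(\sqrt\mu)$, where $\mu$ is the largest rank of the perturbation matrices. Helton et al. (2019) showed that this is sharp for the relaxation used there, and Juditsky, Kotsalis and Nemirovski (2021) extended the theorem to other matrix norms. Matrix sum-of-squares relaxations of robust constraints were developed by Scherer and Hol (2006); see also Chen and Lall (2006).

When $A^0=I$ and $\mathcal Z$ is a ball, checking (1) amounts to bounding a trilinear form on spheres. For such problems in dimension $n$, polynomial-time methods attain the factor $O(\sqrt{n/\ln n})$ (So (2011), Hsieh et al. (2023)). If, in addition, all perturbation matrices have rank one, the $2\to4$ norm algorithm of Hopkins and Tiegel (2026) gives $l^{1/4}$. For general data, all published guarantees we know of have exponent $1/2$.

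**Summary of results.** We show that a sum-of-squares relaxation of fixed degree has the following levels, up to constants depending only on $\epsilon$ (Theorem 2.1).

| Perturbation set | Earlier level | This paper |
|---|---|---|
| one ellipsoid | $\min(k,l)^{1/2}$ | $\min(k,l)^{1/4}\,l^\epsilon$ |
| $N$ centered ellipsoids | $N^{1/2}\min(k,l)^{1/2}$ | $l^{1/4+\epsilon}\ln(eN)$ |
| box, matrices of full rank | $O(l^{1/2})$ | $l^{1/4+\epsilon}$ |

The nominal matrix may depend on $x$ and may be singular. The last two bounds do not involve $k$.

The result has three limitations. The degree comes from a compactness argument and is not explicit. The bound gives no gain when $k$ is smaller than every power of $l$. For boxes with matrices of small rank, the matrix cube theorem remains better.

**The method and its sources.** A failure of the relaxation yields a pseudo-expectation in $u$. We study the moments of vectors $\big(\sum_ju_jA^j\big)\eta(u)$, which live in a Euclidean space whatever the shape of $\mathcal Z$. The main step (Section 4) shows that large high-order moments of such a vector are always detected by a single quadratic form. Section 5 combines this with a choice of ellipsoid adapted to that form.

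Section 3 supplies a multiplicativity property of tensor products. Its rank-one case is the multiplicativity of the injective norm of $T\otimes\bar T$, proved in arXiv:2612.47141. We claim no novelty for this property, and prove the version that we need. Conditioning on a few measured sites follows Brandão and Harrow (2016). Repeated doubling by Cauchy–Schwarz is familiar from Gowers (2001). The randomization in Section 5 is in the manner of Nemirovski, Roos and Terlaky (1999).

## 2 An approximate robust counterpart of an uncertain SDP problem

> **Notation.** $\|\cdot\|$ is the operator norm. $\|\cdot\|_2$ is the Euclidean norm of the entries of a vector, matrix or tensor.

### 2.1 The approximation

Consider the uncertain problem

$$(P)=\Big\{\min\{c^Tx:\mathcal A^i(x)\succeq0,\ i=1,\dots,m\}\Big\}_{\mathcal A^i\in\mathcal A^{i0}+\mathcal V_i},$$

where the $\mathcal A^i$ are affine maps into symmetric $l_i\times l_i$ matrices. Let $G_*(\rho)$ be its robust feasible set when each $\mathcal V_i$ is replaced by $\rho\mathcal V_i$. An approximation whose feasible set projects onto a set $G$ of design vectors is *$\alpha$-conservative* if $G_*(\rho)\subseteq G\subseteq G_*(1)$ for all $\rho>\alpha$.

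> **Assumption E.** For each $i$ we are given a set $\mathcal Z_i\subset\mathbf R^{k_i}$ of the form (2), affine maps $\mathcal A^{ij}$, and $\gamma_i\ge1$ such that
> $$\mathcal V_i^-\subseteq\mathcal V_i\subseteq\gamma_i\mathcal V_i^-,\qquad \mathcal V_i^-=\Big\{\sum_ju_j\mathcal A^{ij}:u\in\mathcal Z_i\Big\}.$$

When every $\mathcal Z_i$ is a ball, this is the assumption of the 1998 theorem.

Let $\mathcal M_d(\mathcal Z,l)$ be the cone of matrix polynomials

$$W_0(u)^TW_0(u)+\sum_{\nu=1}^N(1-u^TQ_\nu u)\,W_\nu(u)^TW_\nu(u),$$

where the $W_\nu$ have $l$ columns, $\deg W_0\le d$, and $\deg W_\nu\le d-1$ for $\nu\ge1$. In terms of Gram matrices, membership in this cone is a linear system in $N+1$ positive semidefinite matrices of order at most $l\binom{k+d}{d}$. Hence, for fixed $d$,

$$(\Pi_d):\quad\min\Big\{c^Tx:\ \mathcal A^{i0}(x)+\gamma_i\sum_ju_j\mathcal A^{ij}(x)\in\mathcal M_d(\mathcal Z_i,l_i),\ i=1,\dots,m\Big\}$$

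is a semidefinite program of polynomial size.

### 2.2 Its level of conservativeness

Put $\ell(\mathcal Z)=1$ if $\mathcal Z$ is the box given by the constraints $u_j^2\le1$, and $\ell(\mathcal Z)=\ln(eN)$ otherwise. Let

$$\theta(\mathcal Z,l)=\min\big\{l^{1/4}\ell(\mathcal Z),\ k^{1/4}\sqrt N\big\}.$$

**Theorem 2.1** *For every $\epsilon>0$ there is an integer $d$, depending only on $\epsilon$, such that under Assumption E the program $(\Pi_d)$ is an $\alpha$-conservative approximate robust counterpart of $(P)$, with*

$$\alpha=d^\epsilon\max_i\ \gamma_i\,l_i^\epsilon\,\theta(\mathcal Z_i,l_i).$$

The theorem rests on the following normalized statement, proved in Section 5.

**Proposition 2.1** *For every $\epsilon>0$ there is $d$ with the following property. Let $\mathcal Z$ be of the form (2), and let $A(u)=\sum_ju_jA^j$ be a symmetric $l\times l$ pencil with $\|A(u)\|\le1$ on $\mathcal Z$. Then*

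$$(dl)^\epsilon\,\theta(\mathcal Z,l)\,I+A(u)\in\mathcal M_d(\mathcal Z,l).$$

**Proof of the theorem.** Members of $\mathcal M_d$ are positive semidefinite on $\mathcal Z$, so feasibility for $(\Pi_d)$ implies robust feasibility.

Conversely, let $x\in G_*(\rho)$ with $\rho>\alpha$. Fix a constraint, omit its index, and put $D=\mathcal A^0(x)^{1/2}$. As $\mathcal Z$ is symmetric,

$$-D^2\preceq\rho\sum_ju_j\mathcal A^j(x)\preceq D^2\qquad\forall u\in\mathcal Z.$$

Since $\mathcal Z$ is a neighborhood of the origin, every $\mathcal A^j(x)$ vanishes on $\ker D$. Thus $\rho\sum_ju_j\mathcal A^j(x)=DA(u)D$ for a pencil with $\|A(u)\|\le1$ on $\mathcal Z$. Proposition 2.1 gives $(\rho/\gamma)I+A(u)\in\mathcal M_d$. Multiplying by $D$ on both sides, and by $\gamma/\rho$, we obtain the constraint of $(\Pi_d)$. ■

**Remark 2.1** No $(\Pi_d)$, $d\ge1$, is more conservative than the 1998 approximation. After normalizing $A^0$ and $N^{-1}\sum_\nu Q_\nu$ to identities, the latter requires $\sum_j(A^j)^2\preceq I$, and

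$$2(I+A(u))=\sum_j(A^j+u_jI)^2+\Big(I-\sum_j(A^j)^2\Big)+(1-\|u\|_2^2)I.$$

The lower bound for random cubic forms stated by Hopkins et al. (2017, Theorem 1.4) indicates that no fixed $d$ gives an exponent below $1/4$, even for a ball. We prove no lower bound here.

## 3 Tensor products of positive semidefinite matrices

For a Hermitian matrix $M\succeq0$ on $(\mathbf C^n)^{\otimes s}$ define

$$\Gamma(M)=\max\{\operatorname{Tr}M(B_1\otimes\dots\otimes B_s):B_i\succeq0,\ \|B_i\|_2\le1\}.$$

**Proposition 3.1** *Arrange copies of $\mathbf C^n$ in an $r\times s$ array. Let $M_a\succeq0$ act on row $a$, and let an arbitrary matrix $Z_i$ act on column $i$. Then*

$$\Big|\operatorname{Tr}\Big(\bigotimes_{a=1}^rM_a\Big)\Big(\bigotimes_{i=1}^sZ_i\Big)\Big|\le\prod_a\Gamma(M_a)\prod_i\|Z_i\|_2.\tag{3}$$

### 3.1 An entropy lemma

A *state* is a positive semidefinite matrix of trace one. For a state $\tau$ on a product of sites, $\tau_H$ is its partial trace onto the set $H$, and $S(H)=-\operatorname{Tr}\tau_H\ln\tau_H$. Conditional entropy $S(\cdot|\cdot)$ and mutual information $\mathcal I$ have their usual meanings. We use the following standard facts (see Wilde (2017)):

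- the chain rule, and the fact that conditioning does not increase entropy;
- $\mathcal I(Y:U)\le S(U)$ when $Y$ is classical;
- Pinsker's inequality: relative entropy at most $t$ implies trace-norm distance at most $\sqrt{2t}$;
- the Alicki–Fannes inequality: $S(a|U)$ is uniformly continuous in trace norm, with a modulus depending only on the dimension of $a$.

**Lemma 3.1** *Fix $n$ and $h\ge0$. Along a sequence $r\to\infty$, let $\tau$ be states on $(\mathbf C^n)^{\otimes r}$ with $S(H)\le h|H|+o(r)$ uniformly in $H$. Then there are states $\sigma_1,\dots,\sigma_r$ on $\mathbf C^n$ with*

$$\operatorname{Tr}\tau\big(\sigma_1^{1/2}\otimes\dots\otimes\sigma_r^{1/2}\big)\ge e^{-hr/2-o(r)}.$$

**Proof.** Fix a small $t>0$. Select $\lfloor t^2r\rfloor$ sites one by one, each of largest entropy conditional on those already selected. By the chain rule, one of these conditional entropies is at most $h+o(1)$. Stopping just before it gives a set $U$ with $|U|\le t^2r$ and

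$$S(a|U)\le h+o(1)\qquad\forall a\notin U.$$

Fix a measurement on $\mathbf C^n$ consisting of $n^2$ linearly independent positive semidefinite matrices with sum $I$. Let $Y_a$ be its outcome at site $a$. Starting from $J=\emptyset$, add to $J$ a site $a\notin U\cup J$ as long as there is one with $\mathcal I(Y_a:U|Y_J)>t$. At termination,

$$t|J|\le\mathcal I(Y_J:U)\le t^2r\ln n.$$

Let $p_y$ be the probability of $Y_J=y$, and $\tau^y$ the resulting state of the unmeasured sites.

For $a\notin U\cup J$, compare the block-diagonal states $\bigoplus_yp_y\tau^y_{aU}$ and $\bigoplus_yp_y\,\tau^y_a\otimes\tau^y_U$. After site $a$ is measured, their relative entropy is $\mathcal I(Y_a:U|Y_J)\le t$. The measurement has a linear left inverse acting on site $a$ alone. So, by Pinsker's inequality, the two states are at distance $O_n(\sqrt t)$. The Alicki–Fannes inequality now gives

$$S(a|Y_J)\le S(a|U,Y_J)+\Delta(t)\le h+\Delta(t)+o(1),$$

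where $\Delta$ depends only on $n$, and $\Delta(t)\to0$ as $t\to0$.

Put $\sigma_a^y=\tau_a^y$ for $a\notin U\cup J$, and $\sigma^y_a=I/n$ otherwise. The measurement matrices are $\preceq I$, so Jensen's inequality yields

$$\begin{aligned}\sum_y\operatorname{Tr}\tau\bigotimes_a(\sigma_a^y)^{1/2}&\ge n^{-|U\cup J|/2}\sum_yp_y\operatorname{Tr}\tau^y\bigotimes_{a\notin U\cup J}(\tau_a^y)^{1/2}\\&\ge n^{-|U\cup J|/2}\exp\Big(-\tfrac12\sum_{a\notin U\cup J}S(a|Y_J)\Big).\end{aligned}$$

There are $n^{2|J|}$ values of $y$. Choose the best one, let $r\to\infty$, and then let $t\to0$. ■

### 3.2 Proof of Proposition 3.1

We use induction on $s$. For $s=1$ we have $\Gamma(M)=\|M\|_2$, and (3) is the Cauchy–Schwarz inequality.

Let $s>1$ and fix $n$. A *configuration* is a choice of $r$, $M_a$ and $Z_i$ with $\Gamma(M_a)\le1$ and $\|Z_i\|_2\le1$. Its *value* $V$ is the left side of (3). Since $\operatorname{Tr}M_a\le n^{s/2}$, we have $V\le n^{rs/2}\|Z_1\|$. Thus $\lambda=\sup r^{-1}\ln V$, taken over all configurations, is finite. We must show that $\lambda\le0$.

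*(i) Doubling.* Let $H$ be a nonempty set of rows, $M_H=\bigotimes_{a\in H}M_a$, and $\omega_i=\operatorname{Tr}_{H^c}Z_iZ_i^*$. We claim that

$$V^2\le e^{\lambda(2r-|H|)}\operatorname{Tr}\Big(M_H\bigotimes_i\omega_i^{1/2}\Big).\tag{4}$$

Put $Y_i=\omega_i^{-1/4}Z_i$, with the inverse taken on the range. Put $W=\bigotimes_i\omega_i^{1/4}$ and $X=\operatorname{Tr}_{H^c}(M_{H^c}\bigotimes_iY_i)$. Then

$$V^2=|\operatorname{Tr}M_HWX|^2\le\operatorname{Tr}(M_HW^2)\operatorname{Tr}(M_HX^*X).$$

The last factor is the value of a configuration with $2r-|H|$ rows, namely $H$ and two copies of $H^c$. Its column matrices are $(Y_i')^*Y_i$, where $Y_i'$ is $Y_i$ acting on $H$ and the second copy of $H^c$. They are admissible, because

$$\|(Y_i')^*Y_i\|_2^2=\operatorname{Tr}\big(\operatorname{Tr}_{H^c}Y_iY_i^*\big)^2=\operatorname{Tr}\omega_i\le1.$$

This proves (4). Taking all rows as $H$ shows that $\lambda$ is unchanged if we require all $Z_i\succeq0$.

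*(ii) An extremal sequence.* For $\beta\ge0$, let $\lambda(\beta)$ be the supremum of $r^{-1}\ln V$ over configurations with all $Z_i\succeq0$ and $Z_1\preceq e^{-\beta r}I$. This function is nonincreasing, is 1-Lipschitz (rescale $Z_1$), starts at $\lambda$, and tends to $-\infty$.

Let $\beta$ be the largest number with $\lambda(\beta)=\lambda$. Fix $\delta>0$ and put $g=\lambda-\lambda(\beta+\delta)>0$. Passing to tensor powers if needed, choose configurations admissible for $\lambda(\beta)$ with $r\to\infty$ and $V\ge e^{\lambda r-o(r)}$.

Define $\zeta\succeq0$ by requiring that the trace in (3), with $Z_1$ replaced by an arbitrary $Z$, equal $e^{\lambda r}\operatorname{Tr}\zeta Z$. Then $\|\zeta\|_2\le1$ and $\operatorname{Tr}\zeta Z_1\ge e^{-o(r)}$. Obtain $\zeta_0$ from $\zeta$ by setting to zero the eigenvalues above $e^{-(\beta-\delta)r}$. We have

$$\operatorname{Tr}(\zeta-\zeta_0)Z_1\le e^{-\beta r}e^{(\beta-\delta)r}\|\zeta\|_2^2\le e^{-\delta r},$$

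so $\|\zeta_0\|_2\ge e^{-o(r)}$. The state $\tau=\zeta_0^2/\|\zeta_0\|_2^2$ therefore satisfies

$$\zeta\succeq e^{(\beta-\delta)r-o(r)}\,\tau.\tag{5}$$

*(iii) Entropies of $\tau$.* Given $H$, let $R$ be the spectral projector of $\tau_H$ for eigenvalues at most $e^{-2(\beta+\delta)|H|}$. Apply (4) with $R\tau^{1/2}$ in place of $Z_1$. The value is then $e^{\lambda r}\|\zeta_0\|_2\operatorname{Tr}R\tau_H$. Also $\omega_1^{1/2}\preceq e^{-(\beta+\delta)|H|}I$, so the trace on the right of (4) is at most $e^{(\lambda-g)|H|}$. Hence $\operatorname{Tr}R\tau_H\le e^{-g|H|/2+o(r)}$. Since $I-R$ has rank at most $e^{2(\beta+\delta)|H|}$,

$$S(H)\le\ln2+2(\beta+\delta)|H|+|H|\ln n\cdot\operatorname{Tr}R\tau_H\le2(\beta+\delta)|H|+o(r)$$

uniformly in $H$.

*(iv) Conclusion.* Lemma 3.1 and (5) give states $\sigma_a$ with $\operatorname{Tr}\zeta\bigotimes_a\sigma_a^{1/2}\ge e^{-2\delta r-o(r)}$. Contracting the first factor of $M_a$ with $\sigma_a^{1/2}$ gives a positive semidefinite matrix on $s-1$ factors with $\Gamma\le1$. By the induction hypothesis, $e^{\lambda r}\operatorname{Tr}\zeta\bigotimes_a\sigma_a^{1/2}\le1$. Thus $\lambda\le2\delta$ for every $\delta>0$. ■

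## 4 Moments of pseudo-expectations

### 4.1 Orders of growth

A *pseudo-expectation of degree $2d$* is a linear functional $\tilde{\mathbb E}$ on real polynomials of degree at most $2d$, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}p^2\ge0$. It obeys the Cauchy–Schwarz inequality. In this section we are given one such functional for each $d$, in any number of variables, together with numbers $L=L_d\to\infty$.

> **Convention.** Numbers, matrices and polynomials are sequences indexed by $d$, and the degrees in a sequence of polynomials are bounded. Exponents and tensor orders do not depend on $d$. We fix a free ultrafilter on the indices, and assertions need only hold on a set belonging to it. We write $[a]=\lim\ln|a_d|/\ln L_d$ for the limit along this ultrafilter.

Thus $[a+b]\le\max([a],[b])$, and positive constant factors do not affect $[a]$. For a polynomial $p$, and for a vector or matrix $y$ of polynomials, put

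$$v(p)=\sup_{m=2,4,8,\dots}\frac{[\tilde{\mathbb E}p^m]}m,\qquad v(y)=\tfrac12v(\|y\|_2^2).$$

Call these objects *moderate* if $v<+\infty$. By Cauchy–Schwarz, the terms of the supremum are nondecreasing, and for moderate polynomials

$$[\tilde{\mathbb E}p]\le v(p),\qquad v(p^2)=2v(p),\qquad v(pq)\le v(p)+v(q).$$

If $p$ and $q-p$ are sums of squares, so is $q^m-p^m$, whence $v(p)\le v(q)$. Lagrange's identity then gives, for moderate vectors $y,y'$ and a moderate matrix $W$,

$$v(y^Ty')\le v(y)+v(y'),\qquad v(Wy)\le v(W)+v(y).\tag{6}$$

Let $z$ be a moderate vector of $n\le L$ polynomials. Define

$$\phi(z)=\sup_{m\ge1}\frac{[\,\|\tilde{\mathbb E}z^{\otimes m}\|_2\,]}m,\qquad \psi(z)=\sup\big\{\tfrac12v(z^TBz):B\succeq0,\ \|B\|_2\le1\big\},$$

where $B$ is real. For a tensor $K$ of order $m$, write $K(z)=\langle K,z^{\otimes m}\rangle$. Then

$$[\tilde{\mathbb E}K(z)]\le[\|K\|_2]+m\phi(z).\tag{7}$$

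The matrices $M_s=\tilde{\mathbb E}(zz^T)^{\otimes s}$ are positive semidefinite, and

$$\|\tilde{\mathbb E}z^{\otimes s}\|_2^2\le\|M_s\|_2\le\operatorname{Tr}M_s=\tilde{\mathbb E}\|z\|_2^{2s}.$$

Consequently $2\phi(z)=\sup_s[\|M_s\|_2]/s$ and $\phi(z)\le v(z)$. From $B\preceq I$, and from the choice $B=I/\sqrt n$, we also get

$$\psi(z)\le v(z)\le\psi(z)+[n]/4.\tag{8}$$

### 4.2 One quadratic form detects all moments

**Proposition 4.1** *Every moderate vector $z$ of at most $L$ polynomials satisfies $\phi(z)\le\psi(z)$.*

**Proof.** We may assume $\phi(z)>-\infty$ and, after multiplying $z$ by a power of $L$, that $\phi(z)=0$.

*(i) A dominant part of a moment matrix.* For $\beta\ge0$ let

$$f(\beta)=\sup\Big\{\frac{[\operatorname{Tr}M_sB]}s:\ s\ge1,\ 0\preceq B\preceq L^{-\beta s}I,\ \|B\|_2\le1\Big\}.$$

This function is nonincreasing and 1-Lipschitz, $f(0)=0$, and $f(\beta)\le2v(z)-\beta$. Let $\beta$ be its largest zero. Fix $\delta>0$, put $g=-f(\beta+\delta)>0$, and take $0<\kappa<\delta$. Choose $s$ and $B$ admissible for $f(\beta)$ with $[\operatorname{Tr}M_sB]\ge-\kappa s$.

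Obtain $M'$ from $M_s$ by setting to zero the eigenvalues above $L^{-(\beta-\delta)s}$. Then

$$\operatorname{Tr}(M_s-M')B\le L^{-\delta s}\|M_s\|_2^2.$$

The right side has order at most $-\delta s<-\kappa s$, so $[\|M'\|_2]\ge-\kappa s$. For $K_0=M'/\|M'\|_2$ we therefore have

$$\|K_0\|_2=1,\qquad[\tilde{\mathbb E}K_0(z)]\ge-\kappa s,\qquad[\Gamma(K_0^2)]\le[\Gamma(M_s)]-(\beta-\delta)s+2\kappa s.\tag{9}$$

Here we used $\tilde{\mathbb E}K_0(z)=\|M'\|_2$ and $(M')^2\preceq L^{-(\beta-\delta)s}M_s$.

*(ii) Treating the indices one at a time.* Regard $K_0$ as a tensor of order $2s$ whose first $s$ indices are its row indices. In $K_0^{\otimes r}$, the $r$ copies of the $j$-th index form the *$j$-th slot*, with underlying space $(\mathbf R^n)^{\otimes r}$.

For $i=0,\dots,s$ we construct a set $J\subseteq\{1,\dots,i\}$ and, with $r=2^{|J|}$, linear maps $R_1,\dots,R_i$ on the first $i$ slots. The map $R_j$ is a linear functional if $j\in J$ and an orthogonal projector otherwise. These maps and the tensor $K=(R_1\otimes\dots\otimes R_i\otimes I)K_0^{\otimes r}$ will satisfy

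$$\|K\|_2\le1,\qquad[\tilde{\mathbb E}K(z)]\ge r\big(g|J|/2-\kappa s\big),\tag{10}$$

$$[\|R_j^TR_j\|_2]\le\big(\beta+\delta+\mathbf 1_{j\in J}\big)r\qquad(j\le i).\tag{11}$$

For $i=0$ take $K=K_0$. To pass from $i$ to $i+1$, view $K$ as a matrix whose rows are indexed by slot $i+1$. Then $K(z)=X^TKY$, where $X=z^{\otimes r}$ and $Y$ is another tensor power of $z$. Let $R$ be the spectral projector of $KK^T$ for eigenvalues above $L^{-2(\beta+\delta)r}$. Its rank is at most $L^{2(\beta+\delta)r}$. If $RK$ satisfies (10), take $R_{i+1}=R$ and leave $J$ unchanged.

Otherwise $K'=(I-R)K$ satisfies (10). Put

$$D=(K'K'^T)^{1/2}+\mu I,\qquad\mu=L^{-(\beta+\delta+1/2)r}.$$

Then $\|D\|_2\le2$ and $D\preceq2L^{-(\beta+\delta)r}I$. So $D/2$ is admissible for $f(\beta+\delta)$, and $[\tilde{\mathbb E}X^TDX]\le-gr$.

Let $K^+=K'^TD^{-1}K'$. Its nonzero eigenvalues are $\sigma^2/(\sigma+\mu)\le\sigma$, where $\sigma$ runs over the nonzero singular values of $K'$. Hence $\|K^+\|_2\le1$. By Cauchy–Schwarz,

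$$\big(\tilde{\mathbb E}X^TK'Y\big)^2\le\tilde{\mathbb E}(X^TDX)\cdot\tilde{\mathbb E}K^+(z),$$

so that

$$[\tilde{\mathbb E}K^+(z)]\ge2r\big(g(|J|+1)/2-\kappa s\big).$$

The tensor $K^+$ arises from $K\otimes K$ by applying, to the doubled slot $i+1$, the functional with coefficient matrix $(I-R)D^{-1}$. The squared norm of this functional is at most $n^r\mu^{-2}\le L^{(\beta+\delta+1)2r}$. Take it as $R_{i+1}$, add $i+1$ to $J$, and replace each earlier $R_j$ by $R_j\otimes R_j$. Then (10) and (11) hold for $K^+$, with $2r$ in place of $r$.

*(iii) Conclusion.* At $i=s$, relations (7) and (10) give

$$r\big(g|J|/2-\kappa s\big)\le[\|K\|_2]\le0.$$

Thus $|J|\le2\kappa s/g$ and $[\|K\|_2]\ge-\kappa sr$. On the other hand, Proposition 3.1 gives

$$\|K\|_2^2=\operatorname{Tr}\Big((K_0^2)^{\otimes r}\bigotimes_{j=1}^sR_j^TR_j\Big)\le\Gamma(K_0^2)^r\prod_j\|R_j^TR_j\|_2.$$

Combining this with (9) and (11), we find

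$$[\Gamma(M_s)]\ge-(2\delta+4\kappa+2\kappa/g)s.$$

For Hermitian $B_j\succeq0$ we have $\operatorname{Tr}M_s\bigotimes_jB_j=\tilde{\mathbb E}\prod_jz^T(\operatorname{Re}B_j)z$. Each $\operatorname{Re}B_j$ is positive semidefinite, with $\|\operatorname{Re}B_j\|_2\le\|B_j\|_2$. Therefore $[\Gamma(M_s)]\le2s\,\psi(z)$. Letting $\kappa\to0$ and then $\delta\to0$ gives $\psi(z)\ge0$. ■

### 4.3 A fourth-root bound

**Lemma 4.1** *Let $z$ be a moderate vector of $n\le L$ polynomials, and let $b<+\infty$. Suppose that for every $B\succeq0$ with $\|B\|_2\le1$ we can write*

$$z^TBz=y^TC(z)y',\qquad C(z)=\sum_az_aC_a,$$

*where $y,y'$ are moderate vectors with $v(y)+v(y')\le b$, and the $C_a$ are constant matrices with at most $L$ rows such that*

$$\sum_aC_aC_a^T\preceq I,\qquad\sum_aC_a^TC_a\preceq I.\tag{12}$$

*Then $v(z)\le b+[n]/4$.*

**Proof.** Fix $B$ and put $W=C(z)C(z)^T$. We have $\operatorname{Tr}W^s=T(z)$, where

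$$T_{a_1\dots a_{2s}}=\operatorname{Tr}C_{a_1}C_{a_2}^T\cdots C_{a_{2s-1}}C_{a_{2s}}^T.$$

Use $(\operatorname{Tr}F)^2\le L\|F\|_2^2$ and sum over $a_1,a_2,\dots$ in turn with the help of (12). This gives $\|T\|_2\le L$. Applying (7) to tensor powers of $T$ yields $v(\operatorname{Tr}W^s)\le1+2s\phi(z)$ for every $s$. Hence

$$v(W^s)=\tfrac12v(\operatorname{Tr}W^{2s})\le\tfrac12+2s\phi(z).$$

Put $t_j=v(y^TW^jy)$. By (6), $t_j\le v(y)+t_{2j}/2$ and $t_s\le2v(y)+v(W^s)$. For $s$ a power of two it follows that

$$t_1\le(2-2/s)v(y)+t_s/s\le2v(y)+2\phi(z)+1/(2s).$$

Letting $s\to\infty$ gives $v(C(z)^Ty)\le v(y)+\phi(z)$, and so $v(z^TBz)\le b+\phi(z)$.

Now take the supremum over $B$ and use Proposition 4.1:

$$2\psi(z)\le b+\phi(z)\le b+\psi(z).$$

Since $\psi(z)<+\infty$, we get $\psi(z)\le b$, and (8) completes the proof. ■

## 5 Intersections of ellipsoids

### 5.1 Choosing one ellipsoid

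Let $\mathcal Q$ be the convex hull of $Q_1,\dots,Q_N$, let $\bar Q$ be their average, and put $\|u\|_{\mathcal Z}=\max_\nu(u^TQ_\nu u)^{1/2}$. The next statement is invariant under linear changes of the variable $u$.

**Lemma 5.1** *Let $\|A(u)\|\le1$ on $\mathcal Z$, and let $b_1,\dots,b_l\in\mathbf R^l$ satisfy $\sum_a\|b_a\|_2^2\le1$. Let $D_a$ be the matrix of the map $u\mapsto A(u)b_a$. Then, with $\chi=16\,\ell(\mathcal Z)$, some positive definite $Q\in\mathcal Q$ satisfies*

$$\sum_aD_a^TD_a\preceq\chi^2Q,\qquad\sum_aD_aQ^{-1}D_a^T\preceq\chi^2I.$$

**Proof.** A polynomial $X$ of degree at most two in Gaussian variables satisfies $\|X\|_{L_p}\le(p-1)\|X\|_{L_2}$ for $p\ge2$ (Janson (1997), Theorem 5.10). By Minkowski's inequality the same holds for Euclidean vectors of such polynomials. For such a random vector $u$, bound the maximum over $\nu$ by an $\ell_p$-norm with $p=2\ln(eN)$. This gives

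$$\mathbb E\|u\|_{\mathcal Z}^2\le\chi_0^2\max_\nu\operatorname{Tr}\big(Q_\nu\,\mathbb Euu^T\big),\qquad\chi_0^2=4e\ln^2(eN).\tag{13}$$

Let $F=\sum_aD_a^TD_a$, so that $u^TFu\le\|u\|_{\mathcal Z}^2$. Taking $u$ Gaussian in (13) shows that $\operatorname{Tr}\Sigma F\le\chi_0^2\max_\nu\operatorname{Tr}\Sigma Q_\nu$ for every $\Sigma\succeq0$. By the minimax theorem, $F\preceq\chi_0^2Q'$ for some $Q'\in\mathcal Q$.

Consider the matrices $Q=(\bar Q+Q'+Q'')/3$ with $Q''\in\mathcal Q$. They are positive definite and satisfy $F\preceq3\chi_0^2Q$. For real states $\omega$ put $F_\omega=\sum_aD_a^T\omega D_a$. The function $\operatorname{Tr}Q^{-1}F_\omega$ is convex in $Q''$ and linear in $\omega$, so it has a saddle point. At this point its value is

$$h=\Big\|\sum_aD_aQ^{-1}D_a^T\Big\|.$$

With $\Sigma=Q^{-1}F_\omega Q^{-1}$, optimality of $Q''$ gives

$$\operatorname{Tr}\Sigma Q_\nu\le\operatorname{Tr}\Sigma Q''\le3\operatorname{Tr}\Sigma Q=3h\qquad\forall\nu.$$

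Let $\xi,\eta$ be independent centered Gaussian vectors with covariances $\sum_ab_ab_a^T$ and $\omega$. Put $w_j=\eta^TA^j\xi$ and $u=Q^{-1}w$. Then $\mathbb Eww^T=F_\omega$ and $\mathbb Euu^T=\Sigma$. By (13),

$$h=\mathbb E\,\eta^TA(u)\xi\le\big(\mathbb E\|u\|_{\mathcal Z}^2\big)^{1/2}\big(\mathbb E\|\xi\|_2^2\|\eta\|_2^2\big)^{1/2}\le\chi_0\sqrt{3h}.$$

Hence $h\le3\chi_0^2\le(16\ln(eN))^2$, which settles the general case.

For the box, $\mathcal Q$ is the set of diagonal states. The $\pi/2$ theorem of Nesterov (1998) states that a matrix $F\succeq0$ is dominated by a diagonal matrix of trace $\frac\pi2\max_{\|u\|_\infty\le1}u^TFu$. So we may choose $Q'$ with $F\preceq\frac\pi2Q'$. The moment bound with $p=4$ and Hölder's inequality give $\|w_j\|_{L_2}\le9\|w_j\|_{L_1}$. Moreover, $\|w\|_1\le\|\xi\|_2\|\eta\|_2$. Therefore

$$h\le3\inf_{Q''\in\mathcal Q,\ Q''\succ0}\operatorname{Tr}(Q'')^{-1}F_\omega=3\Big(\sum_j\|w_j\|_{L_2}\Big)^2\le243<16^2.\qquad\blacksquare$$

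### 5.2 Proof of Proposition 2.1

Suppose the proposition fails for some $\epsilon>0$. Then for every $d$ there are $\mathcal Z$, $l$ and $A$, with $\|A(u)\|\le1$ on $\mathcal Z$, such that

$$\alpha I+A(u)\notin\mathcal M_d,\qquad\alpha=L^\epsilon\theta(\mathcal Z,l),\quad L=dl.$$

We change variables so that $\bar Q=I$, keeping the value of $\ell(\mathcal Z)$.

*(i) A pseudo-expectation.* Among symmetric matrix polynomials of degree at most $2d$, the identity is an interior point of $\mathcal M_d$. Indeed, $1-\|u\|_2^2$ is the average of the constraints defining $\mathcal Z$. Induction on the degree, using $1-u_j^2p^2=(1-p^2)+p^2(1-u_j^2)$, then shows that $1-p^2$ lies in the scalar cone for every monomial $p$ of degree at most $d$. For two such monomials $p,q$ and a unit vector $e$,

$$I\pm pq\,ee^T=(I-ee^T)+\tfrac12\big((p\pm q)^2+(1-p^2)+(1-q^2)\big)ee^T\in\mathcal M_d,$$

and the matrices $pq\,ee^T$ span the whole space.

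By separation, there is thus a linear functional $\Lambda$, nonnegative on $\mathcal M_d$, with $\Lambda(I)=1$ and $\Lambda(A)\le-\alpha$. Put $\tilde{\mathbb E}p=\Lambda(pI)$. This is a pseudo-expectation of degree $2d$, and we adopt the Convention of Section 4. For $Q\in\mathcal Q$, the identity $1-(u^TQu)^m=(1-u^TQu)\sum_{j<m}(u^TQu)^j$ shows that

$$v(Q^{1/2}u)\le0.\tag{14}$$

Let $m\le d$ be a power of two. The inequalities $\Lambda((A^j-tI)^2)\ge0$, valid for all real $t$ and $j\le d$, give $\alpha^{2m}\le\Lambda(A^{2m})$. By Lagrange's identity, $\|A^m\|_2^2I-A^{2m}$ is a matrix sum of squares. Hence, for some coordinate vector $e$,

$$\alpha^{2m}\le l\ \tilde{\mathbb E}\|A(u)^me\|_2^2.\tag{15}$$

Since $\ell(\mathcal Z)\le2\sqrt N$, one of the following cases holds along the ultrafilter.

- (a) $\theta\ge\frac12l^{1/4}\ell(\mathcal Z)$. Put $\hat A=A/\chi$ and $n=l$.
- (b) $k\le l$ and $\theta=k^{1/4}\sqrt N$. Put $\hat A=A/\sqrt N$ and $n=k$.

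In both cases $n\le L$, and (15) implies

$$m\big(\epsilon+[n]/4\big)\le\tfrac12+v(\hat A^me).\tag{16}$$

*(ii) One multiplication by $\hat A$.* We claim that every moderate vector $\eta$ satisfies

$$v(\hat A\eta)\le v(\eta)+[n]/4.\tag{17}$$

In case (a), let $z=\hat A(u)\eta$. Apply Lemma 5.1 to the coordinate vectors divided by $\sqrt l$. This gives $\|\hat A(u)\|_2^2\le l\,u^TQu$, as quadratic forms, for some $Q\in\mathcal Q$. So $z$ is moderate, by (6) and (14).

Given $B\succeq0$ with $\|B\|_2\le1$, apply Lemma 5.1 to its columns $b_a$. Then

$$z^TBz=\sum_az_a\,\eta^T\hat A(u)b_a=\eta^T\Big(\sum_az_aC_a\Big)Q^{1/2}u,\qquad C_a=\chi^{-1}D_aQ^{-1/2},$$

and the $C_a$ satisfy (12). By (14), Lemma 4.1 applies with $b=v(\eta)$ and gives (17).

In case (b), $Q_\nu\preceq NI$, so $\|\hat A(u)\|\le\|u\|_2$ for all $u$. Also $v(u)\le0$. Put $\xi=\hat A(u)\eta$ and $z_j=\xi^T\hat A^j\eta$ for $j=1,\dots,k$, where $\hat A^j$ now denotes the $j$-th coefficient of the pencil. Both vectors are moderate by (6), since $\sum_j\|\hat A^j\|_2^2\le kl\le L^2$. For $B$ with columns $b_a$,

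$$z^TBz=\xi^T\Big(\sum_az_a\hat A(b_a)\Big)\eta,\qquad\sum_a\hat A(b_a)^2\preceq\|B\|_2^2I\preceq I.$$

Lemma 4.1 gives $v(z)\le v(\xi)+v(\eta)+[k]/4$. Since $\|\xi\|_2^2=u^Tz$, we also have $2v(\xi)\le v(z)$. These two inequalities imply (17).

*(iii) The contradiction.* Applying (17) $m$ times, starting from the constant vector $e$, gives $v(\hat A(u)^me)\le m[n]/4$. Then (16) yields $m\epsilon\le\frac12$ for every power of two $m$, which is impossible. This proves Proposition 2.1, and with it Theorem 2.1. ■

## References

arXiv:2612.47141. *Exact multiplicativity under conjugate pairing: QMA(k) parallel repetition, channel norms, and entanglement.* Preprint.

Ben-Tal, A., A. Nemirovski (1998). Robust convex optimization. *Math. Oper. Res.* **23** 769–805.

Ben-Tal, A., A. Nemirovski (2002). On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. *SIAM J. Optim.* **12** 811–833.

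Brandão, F.G.S.L., A.W. Harrow (2016). Product-state approximations to quantum states. *Comm. Math. Phys.* **342** 47–80.

Chen, B.-D., S. Lall (2006). Degree bounds for polynomial verification of the matrix cube problem. arXiv:math/0604573.

Gowers, W.T. (2001). A new proof of Szemerédi's theorem. *Geom. Funct. Anal.* **11** 465–588.

Helton, J.W., I. Klep, S. McCullough, M. Schweighofer (2019). Dilations, linear matrix inequalities, the matrix cube problem and beta distributions. *Mem. Amer. Math. Soc.* **257**. arXiv:1412.1481.

Hopkins, S.B., P.K. Kothari, A. Potechin, P. Raghavendra, T. Schramm, D. Steurer (2017). The power of sum-of-squares for detecting hidden structures. arXiv:1710.05017.

Hopkins, S.B., S. Tiegel (2026). Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and applications. arXiv:2605.25303.

Hsieh, J.-T., P.K. Kothari, L. Pesenti, L. Trevisan (2023). New SDP roundings and certifiable approximation for cubic optimization. arXiv:2310.00393.

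Janson, S. (1997). *Gaussian Hilbert Spaces*, Cambridge University Press.

Juditsky, A., G. Kotsalis, A. Nemirovski (2021). Tight computationally efficient approximation of matrix norms with applications. arXiv:2110.04389.

Nemirovski, A., C. Roos, T. Terlaky (1999). On maximization of quadratic form over intersection of ellipsoids with common center. *Math. Program.* **86** 463–473.

Nesterov, Yu. (1998). Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.* **9** 141–160.

Scherer, C.W., C.W.J. Hol (2006). Matrix sum-of-squares relaxations for robust semi-definite programs. *Math. Program.* **107** 189–211.

So, A.M.-C. (2011). Deterministic approximation algorithms for sphere constrained homogeneous polynomial optimization problems. *Math. Program.* **129** 357–382.

Wilde, M.M. (2017). *Quantum Information Theory*, 2nd ed., Cambridge University Press.
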